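# When to Change the Subset in Subsampled Hessian Newton Methods

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subsampled Hessian, Conjugate gradient, Worst-case complexity.

## Abstract

A subsampled Newton direction can be improved by combining it with an earlier direction through a two-dimensional sub-problem. The earlier direction may come from the same subset of data or from another one, so we ask how long a subset should be kept. We answer this question sharply for quadratic problems, assuming only that the subsampled Hessian is unbiased and underestimates the full Hessian by a factor of at most $M$. If every subset is used $t$ times, the best worst-case factor per subset for the expected error is exactly $(M-1)/(M-1+4t^2)$. Thus, with a new subset at every iteration, no combination of directions is better in the worst case than a line search. Over all schedules, the best factor per iteration is exactly $(\sqrt M-1)/(\sqrt M+1)$. It is attained by changing the subset with probability $2/(\sqrt M+1)$. A rule without parameters attains the same order. The lower bounds allow unlimited memory, gradient directions, and damping. We also treat ridge regression with uniform subsets and the asymptotic rate for logistic regression.

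## 1 Introduction

Many supervised learning methods obtain a model from examples $(y_i,\boldsymbol x_i)$, $i=1,\dots,l$, by solving

$$\min_{\boldsymbol w\in R^n} f(\boldsymbol w),\quad\text{where } f(\boldsymbol w)\equiv\frac12\boldsymbol w^T\boldsymbol w+\frac Cl\sum_{i=1}^l\xi(\boldsymbol w;\boldsymbol x_i,y_i) \tag{1}$$

and the loss $\xi$ is convex. Newton systems with $H=\nabla^2f(\boldsymbol w)$ are expensive when $l$ is large. Byrd et al. [2011] therefore choose a subset $S$ of the data and work with

$$H_S\equiv I+\frac C{|S|}\sum_{i\in S}\nabla^2\xi(\boldsymbol w;\boldsymbol x_i,y_i).$$

Wang et al. [2015] spend one more data access per iteration to minimize the full quadratic model over the plane of the current direction and a second one. They recommend the previous direction, because two subsets then contribute to the step. They prove convergence, without a rate, for any sequence of subsets satisfying

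$$\bar mH_S\preceq H\preceq MH_S. \tag{2}$$

Their method leaves open when the subset should be changed. If it is kept, the plane search can reproduce the preconditioned conjugate gradient (CG) method, but the errors of one sample stay forever. If it is changed, these errors average out, but conjugacy is lost.

We study this trade-off when subsets are drawn independently from one distribution with

$$\mathbb E[H_S]=H, \tag{3}$$

$$H\preceq MH_S\ \text{ for all } S,\quad\text{where } M>1. \tag{4}$$

Uniform sampling satisfies (3). We do not need the constant $\bar m$ in (2). Let $\boldsymbol w^*$ solve (1), let $\Delta(\boldsymbol w)\equiv f(\boldsymbol w)-f(\boldsymbol w^*)$, and define

$$\rho_t\equiv\frac{M-1}{M-1+4t^2},\qquad r\equiv\frac{\sqrt M-1}{\sqrt M+1}.$$

For quadratic $f$, we obtain the following optimal worst-case factors for $\mathbb E[\Delta]$.

| The subset is changed | Factor per iteration | Iterations per factor $e$, as $M\to\infty$ |
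|---|---|---|
| at every iteration | $(M-1)/(M+3)$ | $M/4$ |
| every $t$ iterations | $\rho_t^{1/t}$ | about $0.62\sqrt M$ for the best $t$ |
| by the best schedule | $r$ | $0.5\sqrt M$ |

For example, let $M=100$ and suppose $\mathbb E[\Delta]$ must be reduced by $10^{-6}$. With a new subset at every iteration, 349 iterations are needed in the worst case, even if all past directions are combined optimally. With the best schedule, 72 iterations and two directions suffice.

In Section 2, we review the method and derive an inequality for its progress on one subset. Section 3 proposes three rules for changing the subset and discusses earlier work. The rates of these rules are proved in Section 4, and matching lower bounds are in Section 5. Section 6 considers ridge regression and logistic regression.

## 2 The Two-Direction Method and Its Progress on One Subset

At $\boldsymbol w_k$, let $\boldsymbol g_k=\nabla f(\boldsymbol w_k)$ and evaluate $H$ and $H_S$. The method of Wang et al. [2015] first solves

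$$H_S\boldsymbol d_k=-\boldsymbol g_k. \tag{5}$$

Given a second direction $\bar{\boldsymbol d}_k$, it then computes

$$\boldsymbol p_k=\arg\min\Big\{\boldsymbol g_k^T\boldsymbol p+\frac12\boldsymbol p^TH\boldsymbol p:\ \boldsymbol p\in\operatorname{span}\{\boldsymbol d_k,\bar{\boldsymbol d}_k\}\Big\}. \tag{6}$$

The next iterate is $\boldsymbol w_k+\alpha_k\boldsymbol p_k$, where $\alpha_k$ is the first of $1,1/2,1/4,\dots$ with

$$f(\boldsymbol w_k+\alpha_k\boldsymbol p_k)\le f(\boldsymbol w_k)+\eta\alpha_k\boldsymbol g_k^T\boldsymbol p_k. \tag{7}$$

We take $\eta\in(0,1/2)$, so $\alpha_k=1$ for quadratic $f$. In our upper bounds, (5) is solved exactly. This solve involves only the subset.

We will use the ratio

$$a_k\equiv\frac{\boldsymbol g_k^T\boldsymbol p_k}{\boldsymbol g_k^T\boldsymbol d_k}.$$

Because (6) is at least as good as minimizing along $\boldsymbol d_k$, we have $-\boldsymbol g_k^T\boldsymbol p_k\ge(\boldsymbol g_k^T\boldsymbol d_k)^2/\boldsymbol d_k^TH\boldsymbol d_k$. Hence

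$$a_k\ge\frac{\boldsymbol d_k^TH_S\boldsymbol d_k}{\boldsymbol d_k^TH\boldsymbol d_k}\ge\frac1{M_S},\quad\text{where } M_S\equiv\lambda_{\max}(H_S^{-1}H). \tag{8}$$

Now let $f$ be quadratic, keep $S$ fixed, and take $\bar{\boldsymbol d}_0=\boldsymbol 0$ and $\bar{\boldsymbol d}_k=\boldsymbol w_k-\boldsymbol w_{k-1}$. The method is then CG with preconditioner $H_S$. It reaches $\boldsymbol w^*$ after some number $\bar t\le n$ of steps, and

$$\boldsymbol d_i^TH_S\boldsymbol d_j=\boldsymbol p_i^TH\boldsymbol p_j=\boldsymbol p_i^T\boldsymbol g_j=0,\quad i<j; \tag{9}$$

see Hestenes and Stiefel [1952] or Golub and Van Loan [1996].

Let $q_j=\Delta(\boldsymbol w_j)/\Delta(\boldsymbol w_0)$, with $q_j=0$ for $j\ge\bar t$. We call any sequence $1=q_0>q_1>\dots>q_{\bar t}=0$ a *curve*, and define

$$W(q)\equiv\sum_{j=0}^{\bar t-1}\frac{(q_j+q_{j+1})^2}{q_j-q_{j+1}}=1+4\sum_{j=0}^{\bar t-2}\Big(\frac1{q_{j+1}}-\frac1{q_j}\Big)^{-1}. \tag{10}$$

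Slowly decreasing curves have large $W(q)$. The following lemma bounds $W(q)$ by a quantity that is linear in $H_S$.

**Lemma 1.** *Let $\boldsymbol e_0=\boldsymbol w_0-\boldsymbol w^*\ne\boldsymbol 0$ and $X=\boldsymbol e_0^TH_S\boldsymbol e_0/\boldsymbol e_0^TH\boldsymbol e_0$. Then*

$$\sum_{j<\bar t}\frac{a_jq_j^2}{q_j-q_{j+1}}\le X \tag{11}$$

*and*

$$W(q)\le M_SX. \tag{12}$$

*Proof.* By scaling, assume $\boldsymbol e_0^TH\boldsymbol e_0=1$. Let $\gamma_j=\boldsymbol d_j^TH_S\boldsymbol d_j=-\boldsymbol g_j^T\boldsymbol d_j$. From (9),

$$\boldsymbol g_j^T\boldsymbol e_0=\boldsymbol g_j^T(\boldsymbol w_j-\boldsymbol w^*)=q_j,\qquad \boldsymbol p_j^TH\boldsymbol p_j=-\boldsymbol g_j^T\boldsymbol p_j=q_j-q_{j+1}.$$

The $\boldsymbol d_j$ are $H_S$-orthogonal and $\boldsymbol d_j^TH_S\boldsymbol e_0=-q_j$, so Bessel's inequality gives $\sum_jq_j^2/\gamma_j\le X$. This is (11), because $a_j=(q_j-q_{j+1})/\gamma_j$.

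Next, we reverse every other sign in the expansion of $\boldsymbol e_0$ and define

$$\boldsymbol v=-\sum_{j<\bar t}(-1)^j\frac{q_j}{\gamma_j}\boldsymbol d_j.$$

Then $\boldsymbol v^TH_S\boldsymbol v\le X$, and $\boldsymbol g_j^T\boldsymbol v=(-1)^jq_j$ for $j\le\bar t$. Therefore,

$$|\boldsymbol p_j^TH\boldsymbol v|=|(\boldsymbol g_{j+1}-\boldsymbol g_j)^T\boldsymbol v|=q_j+q_{j+1}.$$

The $\boldsymbol p_j$ are $H$-orthogonal, so a second use of Bessel's inequality gives $W(q)\le\boldsymbol v^TH\boldsymbol v\le M_SX$. □

If $S$ is drawn after $\boldsymbol w_0$ is determined, then (3) implies $\mathbb E[X]=1$. Each new subset thus satisfies $\mathbb E[W(q)]\le M$.

## 3 Rules for Changing the Subset

We call the iterations that share one draw of the subset a *round*. After each iteration, one of the following rules decides whether the round ends.

1. *Periodic rule.* End the round after $t$ iterations.
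2. *Random rule.* End the round with probability $1-r=2/(\sqrt M+1)$, independently of everything else.
3. *Adaptive rule.* End the round once the sum of $\sqrt{a_k}$ over its iterations is at least one.

The reason for randomizing can be seen from (10). Against a known period, a curve can be slow for exactly $t$ steps and then drop to zero, and the later steps add nothing to $W(q)$. Against a random period, it has to be slow at all times. The adaptive rule is meant for the case in which $M$ is unknown.

**Algorithm 1** A two-direction subsampled Newton method with rounds

1. Given $\boldsymbol w_0$ and $\eta\in(0,1/2)$, begin a round.
2. For $k=0,1,\dots$, while $\boldsymbol g_k\ne\boldsymbol 0$:
   - If a round begins, draw a new $S$ and set $\bar{\boldsymbol d}_k=\boldsymbol 0$. Otherwise, keep $S$ and set $\bar{\boldsymbol d}_k=\boldsymbol w_k-\boldsymbol w_{k-1}$.
   - Obtain $\boldsymbol d_k$, $\boldsymbol p_k$, and $\alpha_k$ from (5)–(7).
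   - Set $\boldsymbol w_{k+1}=\boldsymbol w_k+\alpha_k\boldsymbol p_k$.
   - Apply the chosen rule.

If the algorithm stops, all later iterates are taken to be $\boldsymbol w^*$. None of the rules needs an additional data access.

### 3.1 Relations with Prior Works on Fixed and Changing Preconditioners

Rates for subsampled Newton methods are given by Erdogdu and Montanari [2015], Roosta-Khorasani and Mahoney [2019], and Bollapragada et al. [2019]. These works do not determine an optimal schedule. For one fixed subset, the usual CG bound gives $O(\sqrt{M/\bar m})$ iterations per digit.

Golub and Ye [1999] and Notay [2000] analyze CG with a changing preconditioner. The closest lower bound to ours is by Knyazev and Lashuk [2007]. They show that such a method can be as slow as steepest descent if each preconditioner is chosen against the current iterate. Our preconditioners are independent and unbiased, and our bounds cover methods that are not greedy.

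The closest results for random preconditioners concern sketched least squares. Lacotte and Pilanci [2019] show that momentum does not help with refreshed Gaussian sketches. Lacotte and Pilanci [2020] find the optimal method for a fixed sketch, by the polynomial minimization that we also use in (15). For Gaussian sketches, the two schedules have asymptotically the same rate. We show that for subsampling, the schedule can change the iteration count from order $M$ to order $\sqrt M$.

Other methods modify the matrix. Ye et al. [2020] accelerate a damped subsampled Newton method, with rates that depend on the conditioning of the problem. Our lower bounds include damping, so it cannot give acceleration in terms of $M$ alone when the subset is always new. Na et al. [2023] solve systems with averages of past Hessians. That operation is outside our model.

Several ingredients have precedents. Lemma 1 refines the classical CG estimate $q_t\le M_SX/(2t+1)^2$ [Polyak, 1987]. Together with (3), that estimate already yields the order $\sqrt M$ for a suitable period, though not the sharp factors. Lemma 2 below is an extremal version of constructing CG runs with prescribed errors [Hestenes and Stiefel, 1952, Meurant, 2020]. Replacing a period by a coin toss is familiar from variance reduction [Kovalev et al., 2020].

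## 4 Convergence

In this section, $f$ is quadratic and (3) holds. Each proof considers one round, conditions on its starting point, and numbers its iterations from zero.

### 4.1 Convergence of Using the Periodic Rule

**Theorem 1.** *Under (4), Algorithm 1 with period $t$ satisfies*

$$\mathbb E[\Delta(\boldsymbol w_{Kt})]\le\rho_t^K\Delta(\boldsymbol w_0),\quad K=1,2,\dots$$

*For $t=1$, the same bound holds with any choice of $\bar{\boldsymbol d}_k$.*

*Proof.* If $q_t>0$, then (10), (12), and the Cauchy–Schwarz inequality give $MX\ge1+4t^2/(1/q_t-1)$. Therefore,

$$q_t\le\frac{MX-1}{MX-1+4t^2}. \tag{13}$$

Because $MX\ge1$, this also holds if $q_t=0$. The right-hand side is concave in $X$, so $\mathbb E[q_t]\le\rho_t$. We apply this bound to each round in turn. For $t=1$, a nonzero $\bar{\boldsymbol d}_k$ can only lower the minimum in (6). □

### 4.2 Convergence of Using the Random Rule

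**Theorem 2.** *Under (4), Algorithm 1 with the random rule satisfies*

$$\mathbb E[\Delta(\boldsymbol w_N)]\le(1+r)\,r^N\Delta(\boldsymbol w_0),\quad N=0,1,\dots$$

*Proof.* Let $N\ge1$, and let $q$ be the curve that would result if the first subset were kept forever. For $j<N$, we bound the $j$th term of $W(q)$ by

$$\frac{(q_j+q_{j+1})^2}{q_j-q_{j+1}}\ge2\sqrt M(q_j+q_{j+1})-M(q_j-q_{j+1}).$$

For $j\ge N$, the term is at least $q_j-q_{j+1}$. Summing and using (12),

$$MX\ge2\sqrt M-M+4\sqrt M\sum_{j=1}^{N-1}q_j+(\sqrt M+1)^2q_N.$$

Let $\bar q_j=\mathbb E[q_j]$. Taking expectations, rearranging, and dividing by $2\sqrt M(\sqrt M-1)$, we obtain

$$\frac{1-r}r\sum_{j=1}^{N-1}\bar q_j+\frac{\bar q_N}{r(1+r)}\le1. \tag{14}$$

We now use induction on $N$, for all starting points together. The case $N=0$ is trivial. The length of the first round is independent of its subset. It equals $j$ with probability $(1-r)r^{j-1}$, and is at least $N$ with probability $r^{N-1}$. After this round, the algorithm starts afresh. Hence

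$$\frac{\mathbb E[\Delta(\boldsymbol w_N)]}{\Delta(\boldsymbol w_0)}\le\sum_{j=1}^{N-1}(1-r)r^{j-1}\bar q_j\,(1+r)r^{N-j}+r^{N-1}\bar q_N.$$

The right-hand side is $(1+r)r^N$ times the left-hand side of (14). □

For large $M$, we have $-\log r\sim2/\sqrt M$. The largest value of $-t^{-1}\log\rho_t$ is about $1.61/\sqrt M$, at $t\approx0.99\sqrt M$. Both rates are sharp by Theorem 4 below, so even the best period needs about 24% more iterations than the random rule in the worst case.

### 4.3 Convergence of Using the Adaptive Rule

The next result does not assume (4).

**Theorem 3.** *After $K$ rounds of Algorithm 1 with the adaptive rule, $\mathbb E[\Delta]\le2^{-K}\Delta(\boldsymbol w_0)$. A round with subset $S$ has at most $\lceil\sqrt{M_S}\rceil$ iterations. Hence the expected number of iterations in $K$ rounds is at most $K(1+\mathbb E\sqrt{M_S})$.*

*Proof.* The bound on the length $T$ of a round follows from (8). If $q_T>0$, then (11), $q_j\ge q_{j+1}$, and the Cauchy–Schwarz inequality give

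$$X\ge\sum_{j<T}\frac{a_j}{1/q_{j+1}-1/q_j}\ge\frac{\big(\sum_{j<T}\sqrt{a_j}\big)^2}{1/q_T-1}\ge\frac1{1/q_T-1}.$$

Thus $q_T\le X/(1+X)$ in every case. By concavity, $\mathbb E[q_T]\le1/2$. □

## 5 Lower Bounds

Let $f$ be quadratic, and let $S_1,\dots,S_K$ be the subsets drawn. A *span method* starts from the single vector $\nabla f(\boldsymbol w_0)$ and builds new vectors by the following operations.

1. Form a linear combination of available vectors.
2. Multiply an available vector by $H$ or by some $H_{S_j}$. We call this a *product*.
3. Apply $(H_{S_j}+\lambda I)^{-1}$, for some $\lambda\ge0$, to an available vector. We call this a *solve* with $S_j$.

The output is $\boldsymbol w_0$ plus an available vector. The coefficients, the values of $\lambda$, and the order of operations may depend on the whole problem and on all the subsets.

Because $\nabla f(\boldsymbol w)=\nabla f(\boldsymbol w_0)+H(\boldsymbol w-\boldsymbol w_0)$, Algorithm 1 is a span method with one solve per iteration. The class also contains the methods of Byrd et al. [2011] and Wang et al. [2015], with exact or truncated inner CG. Momentum, Levenberg–Marquardt damping, and minimization over all past directions and gradients are allowed.

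**Theorem 4.** *Let $M>1$, $\delta>0$, and positive integers $K,D,t,N$ be given. For each statement below, there is a problem (1) with convex quadratic losses and uniform sampling, satisfying (3) and (4), for which the statement holds with probability at least $1-\delta$.*

*(a) Every span method with at most $D$ products and at most $t$ solves with each of $S_1,\dots,S_K$ has*

$$\Delta(\boldsymbol w)\ge(\rho_t^K-\delta)\Delta(\boldsymbol w_0).$$

*(b) Every span method with at most $D$ products and at most $N$ solves in total has*

$$\Delta(\boldsymbol w)\ge(r^N-\delta)\Delta(\boldsymbol w_0).$$

*The problem in (a) also satisfies (2) with $\bar m=\rho_t$.*

Since $\delta$ is arbitrary, Theorem 1 cannot be improved, and Theorem 2 can be improved by at most the factor $1+r<2$.

The case $t=1$ applies to Wang et al. [2015]. With exact solves and a new subset at every iteration, their one-direction method and both of their two-direction methods have the same worst-case factor $(M-1)/(M+3)$. No span method with one solve per subset has a better one. This is a worst-case statement, and does not conflict with the gains they observe on particular data sets.

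To prove Theorem 4, we first realize any given curve by a distribution of curvatures. We then build a problem in which this distribution limits what each subset can contribute.

### 5.1 Realizing a Given Curve

For a measure $\nu$ on $(0,\infty)$, define

$$\Lambda_t(\nu)\equiv\min\Big\{\int R(1/A)^2\,d\nu(A):\ R\text{ is a polynomial},\ \deg R\le t,\ R(0)=1\Big\}. \tag{15}$$

The following lemma is a converse of (12).

**Lemma 2.** *For every curve $q$ with $\bar t\ge2$, there is a probability measure $\nu$ with finite support in $[1,W(q)/q_{\bar t-1})$ and mean $W(q)$ such that $\Lambda_t(\nu)=q_t$ for all $t\le\bar t$.*

*Proof.* Let $\boldsymbol u_0,\dots,\boldsymbol u_{\bar t-1}$ be the standard basis of $R^{\bar t}$. For $0\le j<\bar t$, define

$$\sigma_j=\sqrt{q_j-q_{j+1}},\qquad\kappa_j=\frac{q_j+q_{j+1}}{\sigma_j^2},\qquad\gamma_j=\frac{q_j}{\kappa_j+\kappa_{j-1}},$$

$$\boldsymbol e_j=\sum_{i\ge j}\sigma_i\boldsymbol u_i,\qquad\boldsymbol\phi_j=\frac{\boldsymbol u_j}{\sigma_j}-\frac{\boldsymbol u_{j-1}}{\sigma_{j-1}},$$

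where terms with index $-1$ are omitted. The bases $\{\boldsymbol e_j\}$ and $\{\boldsymbol\phi_j\}$ are dual to each other. Therefore,

$$G\equiv\sum_j\frac{\boldsymbol e_j\boldsymbol e_j^T}{\gamma_j}\quad\text{has}\quad G^{-1}=\sum_j\gamma_j\boldsymbol\phi_j\boldsymbol\phi_j^T.$$

The matrix $G^{-1}$ is tridiagonal, and its entries next to the diagonal are negative. Let $\nu$ be the spectral measure of $G$ at the unit vector $\boldsymbol e_0$.

Because $G^{-1}\boldsymbol e_0$ is a nonzero multiple of $\boldsymbol u_0$, the vectors $G^{-1}\boldsymbol e_0,\dots,G^{-t}\boldsymbol e_0$ span the same space as $\boldsymbol u_0,\dots,\boldsymbol u_{t-1}$. The squared distance from $\boldsymbol e_0$ to this space is $q_t$. Thus $\Lambda_t(\nu)=q_t$.

Let $\boldsymbol v=\sum_j(-1)^j\kappa_j\sigma_j\boldsymbol u_j$. Then

$$\boldsymbol e_j^T\boldsymbol v=(-1)^jq_j=\gamma_j\boldsymbol\phi_j^T\boldsymbol v,$$

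so $G^{-1}\boldsymbol v=\sum_j\boldsymbol\phi_j\boldsymbol e_j^T\boldsymbol v=\boldsymbol v$. Changing the sign of every other coordinate makes $G^{-1}$ entrywise nonnegative and $\boldsymbol v$ positive. By the Perron–Frobenius theorem, the largest eigenvalue of $G^{-1}$ is one. Hence $G\succeq I$.

Since $\boldsymbol e_j^T\boldsymbol e_0=q_j$, the mean of $\nu$ is

$$\boldsymbol e_0^TG\boldsymbol e_0=\sum_j\frac{q_j^2}{\gamma_j}=\boldsymbol v^TG\boldsymbol v=\|\boldsymbol v\|^2=W(q).$$

Finally, $\lambda_{\max}(G)<\operatorname{tr}G=\sum_jq_j/\gamma_j\le W(q)/q_{\bar t-1}$. □

For the curve $(1,\rho_1,0)$, this measure has mass $1/M$ at $1$ and the remaining mass at $M+1$. It describes a subset that misses most of the curvature in a fraction $1/M$ of the coordinates.

### 5.2 Span Methods on Diagonal Problems

Consider $J$ groups of $\bar n$ coordinates each. Group $i$ has the scale $b_i=\omega^{2i}$, where $\omega\ge2$. For a coordinate $c$ in group $i$, suppose that the Hessians are diagonal with

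$$H_{cc}=1+b_i\bar A,\qquad(H_{S_j})_{cc}=1+b_iA_{cj},\qquad H_{cc}(\boldsymbol w_0-\boldsymbol w^*)_c^2=1. \tag{16}$$

Here $\bar A\ge1$ and $A_{cj}\ge0$. We write $\boldsymbol A_c=(A_{c1},\dots,A_{cK})$. The purpose of using many scales is that products and damping can help on only a few of them.

Let $\nu$ be a measure of mass at most one on an interval $\mathcal I=[1/2,A_{\max}]$. For a function $F$ of $\boldsymbol A=(A_1,\dots,A_K)$, define

$$\|F\|^2=\int F^2\,d\nu^{\otimes K},\qquad\|F\|_i^2=\frac1{\bar n}\sum_{c\in\text{group }i,\ \boldsymbol A_c\in\mathcal I^K}F(\boldsymbol A_c)^2.$$

Let $\mathcal L$ be the span of the monomials in $A_1,\dots,A_K$ whose exponents are integers in $[-N,D+N]$.

**Lemma 3.** *Given $\nu,\mathcal I,K,D,N$, and $\delta>0$, there are $J,\omega$, and $\epsilon>0$, independent of $\bar n$ and $\bar A$, with the following property. Suppose that (16) holds and*

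$$(1-\epsilon)\|F\|\le\|F\|_i\le(1+\epsilon)\|F\|,\quad\forall F\in\mathcal L,\ i=1,\dots,J. \tag{17}$$

*Then every span method with at most $D$ products and with $t_j$ solves with $S_j$, where $\sum_jt_j\le N$, satisfies*

$$\frac{\Delta(\boldsymbol w)}{\Delta(\boldsymbol w_0)}\ge\Lambda-\delta,\quad\text{where }\Lambda\equiv\prod_{j=1}^K\Lambda_{t_j}(\nu).$$

*Proof.* We first describe the output. Suppose that the $h$th solve uses $S_{j(h)}$ and $\lambda_h$, and let $\mu_h=1+\lambda_h$. Every available vector is a linear combination of terms in which each performed operation is applied to $\nabla f(\boldsymbol w_0)$ at most once. All the matrices commute, so we can use a common denominator. The error in coordinate $c$ of group $i$ is therefore multiplied by $1-\Phi(b_i,\boldsymbol A_c)$, where

$$\Phi(b,\boldsymbol A)=(1+b\bar A)\,\frac{\sum_{k=0}^{D+N}b^kF_k(\boldsymbol A)}{\prod_h(bA_{j(h)}+\mu_h)}.$$

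The sum is a polynomial in $b,bA_1,\dots,bA_K$, so $F_k$ is a polynomial of total degree at most $k$. From (16),

$$\frac{\Delta(\boldsymbol w)}{\Delta(\boldsymbol w_0)}\ge\frac1J\sum_{i=1}^J\|1-\Phi(b_i,\cdot)\|_i^2. \tag{18}$$

Next, we show that one term of $\Phi$ dominates at most scales. For a scale $b$, let $\mathcal H=\{h:\mu_h<b\}$ and $m=|\mathcal H|$, and define

$$\Phi_k=\frac{\bar A\,b^{k+1-m}}{\prod_{h\notin\mathcal H}\mu_h}\cdot\frac{F_k(\boldsymbol A)}{\prod_{h\in\mathcal H}A_{j(h)}}\in\mathcal L.$$

Call two positive numbers *separated* if their ratio lies outside $(1/\omega,\omega)$. Call a scale $b$ *good* if the following conditions hold.

- $b$ is separated from every $\mu_h$.
- The nonzero norms $\|\Phi_k\|$ are pairwise separated.
- Each nonzero $\|\Phi_k\|$ with $k\ne m-1$ is separated from one.

The set $\mathcal H$ takes at most $N+1$ values. For each value, every ratio above is a constant times a nonzero integer power of $b$. Such a ratio lies in $(1/\omega,\omega)$ for at most one $b_i$. Therefore, at most $N+(N+1)(D+N+2)^2$ scales are not good.

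Fix a good scale $b_i$, and take $\epsilon\le1/2$. Constants in $O(\cdot)$ below depend only on $D$, $N$, and $A_{\max}$. On $\mathcal I^K$, we have $\Phi=(1+O(1/\omega))\sum_k\Phi_k$. From now on, let $k$ index a term of largest norm. By (17) and separation,

$$\|\Phi-\Phi_k\|_i\le O(1/\omega)\|\Phi_k\|.$$

Using (17) again and $\|\Phi_k\|\le1+\|1-\Phi_k\|$, we obtain

$$\|1-\Phi\|_i\ge\big(1-\epsilon-O(1/\omega)\big)\|1-\Phi_k\|-O(1/\omega). \tag{19}$$

We claim that

$$\|1-\Phi_k\|\ge\sqrt\Lambda-1/\omega. \tag{20}$$

If $k\ne m-1$, then $\|\Phi_k\|\le1/\omega$ or $\|\Phi_k\|\ge\omega\ge2$. In both cases, (20) follows from $\sqrt\Lambda\le\|1\|\le1$.

If $k=m-1$, every monomial of $\Phi_k$ has negative total degree, and its exponent of $A_j$ is at least $-t_j$. Thus each monomial has, for some $j$, an exponent of $A_j$ in $[-t_j,-1]$. Let $R_j$ attain $\Lambda_{t_j}(\nu)$. The optimality conditions of (15) give

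$$\int R_j(1/A)A^{-u}\,d\nu=0\quad(1\le u\le t_j),\qquad\int R_j(1/A)\,d\nu=\Lambda_{t_j}(\nu).$$

Hence $R=\prod_jR_j(1/A_j)$ is orthogonal to every monomial of $\Phi_k$, and

$$\int R\,(1-\Phi_k)\,d\nu^{\otimes K}=\Lambda=\|R\|^2.$$

The Cauchy–Schwarz inequality gives $\|1-\Phi_k\|\ge\sqrt\Lambda$, which proves (20).

By (19) and (20), for small $\epsilon$ and large $\omega$, every good scale has $\|1-\Phi\|_i^2\ge\Lambda-\delta/2$. For large $J$, at most a fraction $\delta/2$ of the scales are not good. The result follows from (18). □

### 5.3 Proof of Theorem 4

For (a), let $N=Kt$ and take the curve

$$q_j=\Big(1+\frac{4tj}{M-1}\Big)^{-1}\quad(0\le j\le t),\qquad q_{t+1}=0.$$

By (10), $W(q)=M$. Also $\prod_jq_{t_j}\ge\rho_t^K$ whenever all $t_j\le t$.

For (b), take $q_j=r^j$ for $j\le N$ and $q_{N+1}=0$. Then

$$W(q)\le1+\frac{4r}{(1-r)^2}=M,$$

and $\prod_jq_{t_j}\ge r^N$ whenever $\sum_jt_j\le N$.

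In either case, let $\nu$ be given by Lemma 2. We move a small amount of mass to its smallest atom so that all probabilities become rational. The new mean $\bar A$ is at most $M$. The new measure dominates a multiple of the old one, and the multiple can be arbitrarily close to one. We may therefore assume that each product $\prod_j\Lambda_{t_j}(\nu)$ decreases by at most $\delta/2$. In case (a), we may also assume that every atom is at most $\bar A/\rho_t$.

Apply Lemma 3 with $\delta/2$ and an interval $\mathcal I$ containing all atoms. The measure $\nu$ is uniform on a finite list with repetitions. For every way of assigning a list entry $A_c$ to each coordinate, create the loss

$$\frac12\sum_cb_{i(c)}A_cw_c^2-\boldsymbol z^T\boldsymbol w,$$

where $i(c)$ is the group of $c$. Let $C=1$ and $\boldsymbol w_0=\boldsymbol 0$, and choose $\boldsymbol z$ so that the last condition in (16) holds. Let $S$ consist of one uniformly chosen loss.

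Then (16) holds, and the $A_{cj}$ are independent with distribution $\nu$. Condition (3) is immediate, and (4) follows from $\bar A\le M\le MA_{cj}$. In case (a), $\rho_tA_{cj}\le\bar A$ gives $\rho_tH_S\preceq H$.

As $\bar n\to\infty$, the frequency in each group of each of the finitely many atoms of $\nu^{\otimes K}$ converges to its probability. Hence (17) holds with probability at least $1-\delta$ for large $\bar n$. Lemma 3 completes the proof. □

## 6 Examples: Ridge Regression and Logistic Regression

### 6.1 Ridge Regression

Let $\xi(\boldsymbol w;\boldsymbol x,y)=(\boldsymbol w^T\boldsymbol x-y)^2/2$. We first make Theorem 3 explicit when $s$ examples are drawn with replacement. Put $L_0=C\max_i\|\boldsymbol x_i\|^2$.

We use the matrix Chernoff bound [Tropp, 2012]. If independent positive semi-definite $n\times n$ matrices have norm at most $B$ and their sum has mean $I$, then the sum is at least $I/2$ except with probability $ne^{-1/(8B)}$.

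For $\lambda>0$, apply this bound to $(H+\lambda I)^{-1/2}(H_S+\lambda I)(H+\lambda I)^{-1/2}$ with $B=L_0/(s\lambda)$, after splitting the deterministic part into small pieces. Outside the exceptional event, $H\preceq2H_S+\lambda I\preceq(2+\lambda)H_S$. Integrating the tail gives

$$\mathbb E[M_S]\le2+\frac{8L_0(1+\log n)}s.$$

Thus the adaptive rule halves the expected error in $O\big(1+\sqrt{L_0(1+\log n)/s}\,\big)$ iterations on average, with no damping parameter to choose.

We now turn to the lower bound. The losses in Section 5.3 have Hessians of high rank, like fixed batches of examples. The next theorem shows that uniform subsets of ordinary examples behave in the same way, up to a constant factor in $t$.

**Theorem 5.** *Given $M>1$, $\delta>0$, and $K,D,t$, there are a ridge regression problem and a size $s$ with the following property. If $S_1,\dots,S_K$ are independent uniform subsets of size $s$, then with probability at least $1-\delta$, all of them satisfy $H\preceq MH_{S_j}$, and every span method as in Theorem 4(a) has*

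$$\Delta(\boldsymbol w)\ge(\rho_{19t}^K-\delta)\Delta(\boldsymbol w_0).$$

*Proof.* We first construct $A=1+\sum_hz_hY_h$, a finite sum with $z_h>0$ and independent Poisson variables $Y_h$, whose distribution $\nu_0$ satisfies

$$\mathbb E[A]<M,\qquad\Lambda_t(\nu_0)\ge\rho_{19t}. \tag{21}$$

Below, $Q$ denotes a nonzero polynomial of degree at most $t$ with $Q(0)=0$. For a probability measure, $1-\Lambda_t$ is the supremum of $(\mathbb E[Q(1/A)])^2/\mathbb E[Q(1/A)^2]$.

For $h=1,\dots,2t$, let

$$\theta_h=\frac{(2h-1)\pi}{8t},\qquad\zeta_h=\sin^2\theta_h,\qquad\pi_h=\frac1{8t^2\zeta_h},\qquad z_h=\frac1{\zeta_h}-1.$$

The standard identity $\sum_h1/\sin^2\theta_h=8t^2$ gives $\sum_h\pi_h=1$ and $z_h\le8t^2$. Write $Q(\sin^2\theta)=\sin\theta\sum_{i=1}^tc_i\sin((2i-1)\theta)$. Since $\sum_h\cos(2k\theta_h)=0$ for $1\le k<4t$,

$$\sum_h\pi_hQ(\zeta_h)=\frac1{4t}\sum_ic_i,\qquad V^2\equiv\sum_h\pi_hQ(\zeta_h)^2=\frac1{8t}\sum_ic_i^2.$$

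By the Cauchy–Schwarz inequality, the measure with masses $\pi_h$ at $1+z_h$ has $\Lambda_t\ge1/2$. Moreover,

$$|Q(\zeta)|\le\zeta\sum_i(2i-1)|c_i|\le4t^2V\zeta,\quad0\le\zeta\le1. \tag{22}$$

Let $\tau=(M-1)/(32t^2)$ and $\tau'=\min(\tau,1)$, and give $Y_h$ the mean $\tau'\pi_h$. These terms add at most $(M-1)/4$ to $\mathbb E[A]$. We consider two cases.

*Case 1: $\tau\le8$.* We use no other term. Then $A=1+z_h$ with probability at least $\tau'\pi_h/e$. Hence $\Lambda_t(\nu_0)\ge\tau'/(2e)\ge\tau/44$.

*Case 2: $\tau>8$.* We add a term $z_0Y_0$ with $\mathbb E[Y_0]=\log\tau$ and $z_0=(M-1)/(2\log\tau)$. It adds $(M-1)/2$ to $\mathbb E[A]$, and $Y_0=0$ with probability $1/\tau$. Therefore, $U^2\equiv\mathbb E[Q(1/A)^2]\ge V^2/(e\tau)$. Also

$$\mathbb E[1/A;\ Y_0\ge1]\le\frac1{z_0}\mathbb E\Big[\frac2{Y_0+1}\Big]\le\frac4{M-1}=\frac1{8t^2\tau}.$$

We apply the Cauchy–Schwarz inequality on $\{Y_0=0\}$ and (22) on its complement to get

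$$|\mathbb E[Q(1/A)]|\le\frac U{\sqrt\tau}+\frac V{2\tau}\le\frac{2U}{\sqrt\tau}.$$

Hence $\Lambda_t(\nu_0)\ge1-4/\tau$.

In both cases, $1/\Lambda_t(\nu_0)\le1+44/\tau\le1/\rho_{19t}$, so (21) holds.

Next, let $N=Kt$, and let $\nu$ be the restriction of $\nu_0$ to $\mathcal I=[1/2,A_{\max}]$, where $A_{\max}$ is not an atom. The support of $\nu_0$ is infinite. Thus, for large $A_{\max}$, the monomials spanning $\mathcal L$ have a positive definite Gram matrix under $\nu^{\otimes K}$. As $A_{\max}\to\infty$, the Gram matrix of $1,A^{-1},\dots,A^{-t}$ tends to a positive definite limit, so $\Lambda_t(\nu)\to\Lambda_t(\nu_0)$. Fix a large $A_{\max}$ with $\Lambda_t(\nu)^K\ge\rho_{19t}^K-\delta/2$, and apply Lemma 3 with $\delta/2$.

We now define the data. An example of *weight* $z$ for coordinate $c$ is the $c$th unit vector multiplied by $\sqrt{b_{i(c)}z}$. Give each coordinate $\bar n^2$ examples of weight $1/\bar n$ and, for each $h$, $\lfloor\bar n\mathbb E[Y_h]\rfloor$ examples of weight $z_h$. Let $C=s=l/\bar n$, which is an integer. Take $\boldsymbol w_0=\boldsymbol 0$, and choose the labels so that the last condition in (16) holds. Then (16) holds with $1\le\bar A\le\mathbb E[A]$, and $A_{cj}$ is the total weight of the examples for $c$ in $S_j$.

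Let $\bar n\to\infty$. For each coordinate, the number of sampled examples of weight $1/\bar n$ is hypergeometric with mean $\bar n$. The Chernoff bound holds for sampling without replacement [Hoeffding, 1963]. By a union bound, the total weight of these examples tends to one in probability, uniformly over all coordinates and all $K$ subsets. Because $\mathbb E[A]<M$, all subsets satisfy $H\preceq MH_{S_j}$ with probability tending to one.

For any two coordinates, the counts of the other types converge jointly to independent Poisson variables, as their factorial moments show. The two vectors $\boldsymbol A_c$ thus converge in distribution to independent samples from $\nu_0^{\otimes K}$. The coordinates are exchangeable, so Chebyshev's inequality shows that the empirical Gram matrix of $\mathcal L$ in each group converges in probability to the one under $\nu^{\otimes K}$. The limit is positive definite, so (17) holds with probability tending to one. Lemma 3 completes the proof. □

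### 6.2 Logistic Regression

The logistic loss and the maximum entropy loss have continuous and bounded Hessians. For such losses, the rates in Section 4 hold asymptotically from any starting point.

**Theorem 6.** *Let the losses be convex and twice continuously differentiable, with $H_S\preceq LI$ for all $S$ and $\boldsymbol w$. Assume that (3) holds everywhere and (4) holds at $\boldsymbol w^*$. Then*

$$\limsup_{k\to\infty}\big(\mathbb E[\Delta(\boldsymbol w_k)]\big)^{1/k}$$

*is at most $\rho_t^{1/t}$ for the periodic rule and at most $r$ for the random rule. For the adaptive rule, the corresponding limit per round is at most $1/2$.*

*Proof.* We begin with a crude global rate. From (8) and $H,H_S\succeq I$,

$$-\boldsymbol g_k^T\boldsymbol p_k\ge\|\boldsymbol g_k\|^2/L^2,\qquad\|\boldsymbol p_k\|^2\le\boldsymbol p_k^TH\boldsymbol p_k=-\boldsymbol g_k^T\boldsymbol p_k.$$

Every $\alpha\le1/L$ therefore satisfies (7), so $\alpha_k\ge1/(2L)$. With $\|\boldsymbol g_k\|^2\ge2\Delta(\boldsymbol w_k)$, we get

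$$\Delta(\boldsymbol w_{k+1})\le(1-\eta/L^3)\Delta(\boldsymbol w_k). \tag{23}$$

For a round, define $q_j$ as before by keeping its subset forever, and define $X$ using the Hessians at $\boldsymbol w^*$. For quadratic $f$, we have

$$q_t\le\frac{MX-1}{MX-1+4t^2},\qquad\sum_{j\ge1}q_j\le\frac{\sqrt{MX}-1}2,\qquad q_T\le\frac X{1+X}. \tag{24}$$

The last bound holds whenever $\sum_{j<T}\sqrt{a_j}\ge1$. The middle one follows from $\big(\sum_j(q_j+q_{j+1})\big)^2\le W(q)$. We claim that for any $\epsilon>0$, these bounds hold up to an additive $\epsilon$ if the round starts close enough to $\boldsymbol w^*$. Here $T$ is the length of the adaptive round.

Otherwise, take violating starting points that tend to $\boldsymbol w^*$. There are finitely many subsets and $T\le\lceil\sqrt L\rceil$, so we may assume that $S$ and $T$ are fixed. Divide the errors in each round by the norm of its initial error. By (23), we may pass to a subsequence along which the scaled error at each step converges.

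Until a limit is zero, the limits follow CG for the Hessians at $\boldsymbol w^*$. Indeed, suppose this holds up to step $j$ and the limiting gradient is nonzero. For $j\ge1$, that gradient is orthogonal to the nonzero previous step but not to the limiting $\boldsymbol d_j$. The two limiting directions are therefore independent, and the scaled solutions of (6) converge. For $j=0$, this convergence is immediate. The decrease at $\alpha=1$ divided by $-\boldsymbol g_j^T\boldsymbol p_j$ tends to $1/2>\eta$, so the unit step is eventually accepted.

If a limit is zero, all later limits are zero by (23). Thus the limits satisfy (24), where (23) justifies passing to the limit in the sum. This contradiction proves the claim.

By (23), all iterates after a deterministic time $k_0$ lie in a sublevel set on which the claim holds. The results for the periodic and adaptive rules follow from Jensen's inequality and $\epsilon\to0$.

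For the random rule, fix $r'\in(r,1)$. The middle bound in (24) gives $\sum_{j\ge1}\bar q_j\le r/(1-r)+\epsilon$. Choose $\epsilon$ so that $\beta\equiv(r+(1-r)\epsilon)/r'<1$. Then

$$\sum_{j\ge1}(1-r)r^{j-1}\bar q_j\,(r')^{-j}\le\beta.$$

Let $c=1/(r(1-\beta))$. From the start of any round in the sublevel set, $N$ iterations multiply the expected error by at most $c(r')^N$. This follows by the induction in Theorem 2, because $c\beta(r')^N+r^{N-1}\le c(r')^N$. Finally, the wait after $k_0$ until a round starts is at least $j$ with probability at most $r^j$. Summing over the wait gives $\mathbb E[\Delta(\boldsymbol w_k)]=O((r')^k)$, and we let $r'\to r$. □

## 7 Conclusions

We have determined how long a subsampled Hessian should be kept. In the worst case, combining directions from different subsets gives no gain over a line search, and order $M$ iterations are needed per digit. Keeping each subset for a geometric time with mean $(\sqrt M+1)/2$ reduces this to order $\sqrt M$. With this schedule, the two-dimensional sub-problem attains the best rate of any span method. The analysis is theoretical, and its upper bounds assume exact subsampled Newton directions. The best schedule under a small limit on the inner CG iterations remains open.
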